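# Reweighted Belief Propagation for Minimum Convex-Cost Integral Network Flow: A Cost-Independent Iteration Bound without Uniqueness

Claude

*Autonomous unpublished manuscript*

## I. INTRODUCTION

Max-product belief propagation (BP) solves several classical optimization problems exactly, even though their graphical models have many cycles. Bayati, Shah and Sharma [1] proved this for bipartite matching. Gamarnik, Shah and Wei [2] proved it for minimum-cost flow with linear or piecewise-linear convex costs. Xu and Lu [3] treat integral flows with arbitrary convex costs. Their theorem states that a unique optimum is found within $(\lfloor L/2\delta\rfloor+1)n$ iterations. Here $n$ is the number of vertices, $L$ bounds the costs of residual paths, and $\delta$ is the least cost of a residual cycle. Extensions to other linear programs [4] and to flows with gains [5] also assume uniqueness.

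The ratio $L/\delta$ can be exponential in the input size, and Holldack [6] showed that the corresponding bound for matching is tight up to a constant factor. Randomness helps in two known ways: perturbation gives a fully polynomial approximation scheme [2], and random costs give polynomial bounds with high probability [7].

A second line of work changes the update by reweighting it [8], [9]. For binary submodular models, fixed points of reweighted max-product yield optimal solutions [10], and max-product with a special schedule and damping reproduces augmenting-path algorithms [11]. We show that reweighting, applied to messages indexed by price, removes from the theorem of [3] both the uniqueness assumption and all dependence on the costs. Neither can be removed for the algorithm of [3] itself, as an example in Section II shows.

**Contributions:** We consider every feasible instance with real convex costs.

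- Theorem 1 concerns synchronous, undamped BP with one fixed weight $\rho$, run on an equivalent unit-capacity network with deterministic tie-breaking. The value $\rho=1$ gives ordinary BP on that network. For an explicit small $\rho$, the algorithm returns an exact integral optimum, from any initial messages, after a number of iterations polynomial in the total capacity. The total capacity is the size of the cost tables, and of one round of messages in [3].
- We do not prove a polynomial bound on the size of those messages. Theorem 2 gives a variant, in which beliefs are accumulated, whose iteration count, message size and operation count are all polynomial in the total capacity.
- Corollary 1 uses successive runs to make the dependence on the capacities logarithmic.

We know of no published cost-independent bound for solving this problem exactly by BP. We do not claim to be faster than specialized flow algorithms.

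The proofs replace the computation tree by a graph of vertex–price pairs. This is the threshold graph of Ishikawa [12] and of Ahuja, Hochbaum and Orlin [13], taken here with real levels. Our argument rests on two properties of it that do not depend on the costs. Its balls grow polynomially with the radius, and the optimal prices are certified on it with margin $1/n$.

## II. MODEL AND BP ALGORITHM

Let $G=(V,E)$ be a directed graph with $n$ vertices and $m$ edges, and let $E_v$ be the set of edges at $v$. In any directed graph, we write $\Delta(v,e)=1$ if $v$ is the tail of $e$ and $\Delta(v,e)=-1$ if it is the head. The problem is

$$
\min\sum_{e\in E}c_e(x_e)\quad\text{s.t.}\quad \sum_{e\in E_v}\Delta(v,e)x_e=d_v\ \ (v\in V),\qquad x_e\in\{0,\dots,u_e\}. \tag{1}
$$

The numbers $d_v,u_e$ are integers and each $c_e$ is a real convex function. We assume throughout that (1) is feasible. Loops, edges of capacity zero and isolated vertices can be handled separately, so we assume there are none.

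To see why the algorithm of [3] must be changed, take a directed 4-cycle with unit capacities, $d=0$, and linear costs $C,-C,C,1-C$. The optimum is unique. After $N$ iterations, the decision at an edge is given by the sign of a sum of consecutive costs centered at that edge. The sum has an odd number of terms, at most $2N+1$. It equals $\pm C$ plus a number in $[0,N]$, and the sign in $\pm C$ alternates around the cycle. The estimate is therefore infeasible for all $N<C$. If the last cost is $-C$, it is infeasible for every $N$.

We first pass to unit capacities. Number the *units* $(e,j)$, $1\le j\le u_e$, by $i=1,\dots,\ell$. For $i=(e,j)$ put

$$
c'_i=c_e(j)-c_e(j-1),\qquad \tilde c_i=c'_i+\varepsilon 3^i .
$$

Here $0<\varepsilon\le 3^{-\ell-1}\Gamma$, where $\Gamma$ is the least positive combination of the $c'_i$ with coefficients in $\{-1,0,1\}$, or $1$ if there is none.

The *split network* $G'=(V,A)$ has supplies $2d_v$. For each unit $i$ of $e=(v,w)$, it has two *twin* arcs from $v$ to $w$, of capacity one and costs $\tilde c_i-\varepsilon$ and $\tilde c_i+\varepsilon$. Write $\gamma_a$ for the cost of arc $a$ and $A_v$ for the set of arcs at $v$. The number of arcs and the maximum degree are

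$$
M=2\sum_e u_e,\qquad D=2\max_v\sum_{e\in E_v}u_e .
$$

Note that $2\le n\le M$ and $D\le M$.

Let $[x]=\min(1,\max(0,x))$. Each arc $a$ sends each endpoint $v$ a message $\mu_{a\to v}:\mathbb R\to[0,1]$. One may read $\mu_{a\to v}(\theta)$ as the flow that $a$ proposes to carry when the price at $v$ is $\theta$. The algorithm with weight $\rho>0$ is as follows.

1. Choose the messages $\mu^0$ arbitrarily, for instance as constants.
2. At time $t$, the belief at $v$ is
$$
s_v^t(\theta)=2d_v-\sum_{a\in A_v}\Delta(v,a)\,\mu^t_{a\to v}(\theta)\quad(\theta\ge0),\qquad s_v^t(\theta)=-\infty\quad(\theta<0).
$$
3. For $t=0,\dots,N-1$ and every arc $a=(v,w)$, set
$$
\begin{aligned}
\mu^{t+1}_{a\to w}(\theta+\gamma_a)&=\big[\mu^t_{a\to v}(\theta)+\rho\,s^t_v(\theta)\big],\\
\mu^{t+1}_{a\to v}(\theta)&=\big[\mu^t_{a\to w}(\theta+\gamma_a)-\rho\,s^t_w(\theta+\gamma_a)\big].
\end{aligned}\tag{2}
$$
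4. Set $\hat\pi^N_v=\inf\{\theta\ge0: s^N_v(\theta)>-1/(2n)\}$.
5. For every edge $e=(v,w)$, return
$$
\hat x^N_e=\#\{\text{units } i \text{ of } e:\ \tilde c_i<\hat\pi^N_w-\hat\pi^N_v\}. \tag{3}
$$

With constant initial messages, all messages are step functions. The value of $\Gamma$ need not be known. One can keep $\varepsilon$ as a symbol and compare prices lexicographically, since a finite run of this kind agrees with the run for every sufficiently small real $\varepsilon$.

For $\rho=1$, rule (2) contains the update of [3] on $G'$, with conservation written as "outflow minus inflow is at most $2d_v$". This does not change the feasible set, because the supplies sum to zero. Indeed, an ordinary message on a unit arc is one threshold price, which we encode as a $0/1$ step function. For $a=(v,w)$, the quantity $\mu_{a\to v}(\theta)+s_v(\theta)$ is the surplus that the other arcs leave at $v$. It is at least one exactly when $\theta$ is at least the marginal cost of freeing a unit at $v$ for $a$. Adding $\gamma_a$ gives the new threshold. The other direction is analogous.

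For general $\rho$, rule (2) is the reweighted max-product update of [8], [9] for the dual problem

$$
\min_{\pi\ge0}\ \sum_v2d_v\pi_v+\sum_{a=(v,w)}(\pi_w-\pi_v-\gamma_a)^+,
$$

written in the binary variables $\chi_{v,\theta}=\mathbf 1\{\pi_v>\theta\}$. The unary terms are $2d_v\chi_{v,\theta}$ and the pairwise terms are $(\chi_{w,\theta+\gamma_a}-\chi_{v,\theta})^+$. The proofs use only formula (2).

## III. CONVERGENCE AND CORRECTNESS

### A. Residual Network

Let $\xi\in\{0,1\}^A$ be a feasible flow in $G'$. For each $a=(v,w)$, the residual network $G'(\xi)$ has an arc from $v$ to $w$ of cost $\gamma_a$ if $\xi_a=0$. It has an arc from $w$ to $v$ of cost $-\gamma_a$ if $\xi_a=1$.

Suppose that $G'(\xi)$ has no negative cycle. Let $P_v$ be a cheapest simple residual path starting at $v$, possibly empty, and let $\pi^*_v\ge0$ be minus its cost. A residual arc from $v$ to $w$ of cost $\gamma$ satisfies $\pi^*_w\le\pi^*_v+\gamma$. Hence, for $a=(v,w)$,

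$$
\xi_a=0\ \Rightarrow\ \pi^*_w-\pi^*_v\le\gamma_a,\qquad \xi_a=1\ \Rightarrow\ \pi^*_w-\pi^*_v\ge\gamma_a. \tag{4}
$$

Summing these inequalities along $P_v$ shows that $P_v$ ends at a vertex of price zero, and that equality holds on each of its arcs.

**Lemma 1:** There is a feasible $\xi$ such that $G'(\xi)$ has no negative cycle and formula (3), evaluated at $\pi^*$, gives an optimal solution $x^*$ of (1).

*Proof:* Consider the network with one unit-capacity arc for each unit and with supplies $d$. Let $\bar\xi\in\{0,1\}^\ell$ be a feasible flow that minimizes $\sum_i\tilde c_i\bar\xi_i$. Since $\varepsilon\sum_i3^i<\Gamma$, it also minimizes $\sum_ic'_i\bar\xi_i$. By convexity, the cheapest $k$ units of $e$ have total $c'$-cost $c_e(k)-c_e(0)$. Thus the numbers $x^*_e$ of units used by $\bar\xi$ form an optimal solution of (1).

Let $\xi$ give both twins of unit $i$ the value $\bar\xi_i$. Twins have the same residual direction, so a simple cycle of $G'(\xi)$ uses at most one twin of each unit. It therefore corresponds to a residual cycle of $\bar\xi$.

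Write its cost as $C+\varepsilon(W+r)$. Here $C$ is the signed sum of the $c'_i$, $W$ is the signed sum of the $3^i$, and $r$ comes from the terms $\pm\varepsilon$. If $k$ is the largest index on the cycle, then

$$
|r|\le k<(3^k+3)/2\le|W|<3^{\ell+1}/2 .
$$

Optimality of $\bar\xi$ gives $C\ge0$ and $C+\varepsilon W\ge0$. If $C>0$, then $C\ge\Gamma>\varepsilon|W+r|$. If $C=0$, then $W>|r|$. In both cases the cycle has positive cost.

Finally, apply (4) to both twins of a unit $i$ of $(v,w)$. If $\bar\xi_i=1$, then $\pi^*_w-\pi^*_v\ge\tilde c_i+\varepsilon$. If $\bar\xi_i=0$, then $\pi^*_w-\pi^*_v\le\tilde c_i-\varepsilon$. So (3) counts exactly the units used by $\bar\xi$. ∎

We fix these $\xi$, $\pi^*$ and $x^*$ from now on.

### B. Main Theorem and Price Graph

Define

$$
K=\lceil72M\ln M\rceil,\quad \lambda=4nK,\quad \rho=\frac1{60\lambda^2D^3},\quad J=960K\lambda^4D^4,\quad N_0=2J+1. \tag{5}
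$$

None of these numbers depends on the costs. We have not tried to optimize them.

**Theorem 1:** Let (1) be feasible, with arbitrary real convex costs and any number of optimal solutions. Run the algorithm of Section II with the weight $\rho$ in (5), from any initial messages. Then for every

$$
N\ge N_0=O(n^4D^4M^5\log^5M),
$$

we have $\hat\pi^N=\pi^*$, and $\hat x^N$ is the optimal solution $x^*$.

The proof takes place on the *price graph*, which is defined as follows.

1. Its vertices are the triples $(v,\theta,b)\in V\times\mathbb R\times\{0,1\}$. We call $b$ the parity.
2. Each arc $a=(v,w)$ has a copy from $(v,\theta,b)$ to $(w,\theta+\gamma_a,1-b)$, for all $\theta$ and $b$.
3. A vertex is *high* if $\theta\ge\pi^*_v$, *low* if $0\le\theta<\pi^*_v$, and *ground* if $\theta<0$. The classes are ordered high $>$ low $>$ ground.
4. An *assignment* $f$ gives each arc $\alpha$ a value $f_\alpha\in[0,1]$. Its *surplus* at $p=(v,\theta,b)$ is $s_p(f)=2d_v-\sum_{\alpha\ni p}\Delta(p,\alpha)f_\alpha$.

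Giving every copy of $a$ the value $\xi_a$ produces surplus zero everywhere. Hence $|s_p(f)|\le D$ for every assignment $f$.

Distances in the price graph ignore directions. The end of a walk is determined by its start and by the net number of times it traverses copies of each of the $M$ arcs. Therefore

$$
\text{a ball of radius } r \text{ has at most } (2r+1)^M \text{ vertices.} \tag{6}
$$

Since $K\le100M^2$ and $M\ge 2$, we have $2N_0+1\le10^6n^4D^4K^5\le10^{16}M^{18}\le M^{72}$. Thus

$$
(2N_0+1)^M\le e^K. \tag{7}
$$

**Lemma 2:** There is an assignment $h$ with the following properties.

(a) $s_p(h)=0$ at high vertices, and $s_p(h)\le-1/n$ at low vertices.

(b) On an arc joining different classes, $h=1$ if the tail is in the higher class, and $h=0$ otherwise.

*Proof:* Start with the value $\xi_a$ on every copy of $a$. If a copy of $a=(v,w)$ has a high tail at level $\theta$ and a head that is not high, then $\pi^*_v+\gamma_a\le\theta+\gamma_a<\pi^*_w$. So $\xi_a=1$ by (4). Similarly, $\xi_a=0$ if only the head is high.

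For each low vertex $(v,\theta,b)$, send $1/n$ along the copy of the residual path $P_v$ that starts there. Equality holds in (4) along $P_v$, so the level minus $\pi^*$ keeps the negative value $\theta-\pi^*_v$ along this copy. The copy therefore avoids high vertices and ends at a ground vertex.

For each $v$, a given arc lies on at most one copy of $P_v$. Its value thus moves by at most one in total, in its residual direction, and stays in $[0,1]$. Every low vertex now has surplus $-1/n$.

Finally, reset the arcs between low and ground vertices as (b) requires. This can only decrease the surplus at low vertices. ∎

Put $\sigma_p=1$ at high vertices and $\sigma_p=-1$ at low vertices, and let

$$
z_p(f)=s_p(f)+\frac1{2n}.
$$

By Lemma 2(a), $\sigma_pz_p(h)\ge1/(2n)$ at every non-ground vertex.

### C. Proof of the Main Theorem

*Proof:* Fix $N\ge N_0$, $v\in V$ and $\theta\ge0$, and let $o=(v,\theta,N\bmod2)$. We show that

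$$
\sigma_o\Big(s^N_v(\theta)+\frac1{2n}\Big)>0. \tag{8}
$$

This gives $\hat\pi^N=\pi^*$, and Lemma 1 then gives $\hat x^N=x^*$.

*Step 1: messages as assignments.* Call a vertex *active* at time $t$ if its parity is $t\bmod 2$. Every arc has exactly one active endpoint. If $\alpha$ is a copy of $a$ with active endpoint $p=(v',\theta',b)$, put $f^t_\alpha=\mu^t_{a\to v'}(\theta')$. If $p$ is not ground, then $s_p(f^t)=s^t_{v'}(\theta')$, and (2) reads

$$
f^{t+1}_\alpha=\big[f^t_\alpha+\rho\,\Delta(p,\alpha)\,s_p(f^t)\big]. \tag{9}
$$

If $p$ is ground and the other endpoint is not, then (2) gives $f^{t+1}_\alpha=h_\alpha$.

*Step 2: restriction to a ball.* Let $X$ be the set of non-ground vertices within distance $N_0$ of $o$. By (6) and (7), $|X|\le e^K$. Call an arc *inner* if both its ends are in $X$.

Put $t_0=N-2J\ge1$. Define assignments $g^t$ for $t_0\le t\le N$ as follows. On inner arcs, $g^{t_0}=f^{t_0}$, and the values then follow (9) with $g$ in place of $f$. On all other arcs, $g^t=h$.

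We claim that $g^{t_0+k}$ and $f^{t_0+k}$ agree on all arcs at each $p\in X$ that is active at time $t_0+k$ and lies within distance $2J-k$ of $o$. Arcs between $p$ and ground vertices have the value $h$ in both assignments. All other arcs at $p$ are inner, which settles $k=0$. For $k\ge1$, their other endpoints were active one step earlier and lie within distance $2J-k+1$, so the claim follows by induction. In particular, $s_o(g^N)=s^N_v(\theta)$.

*Step 3: merging two iterations.* Let $\kappa=\rho D$ and $t=t_0+2j$, where $0\le j<J$. For an inner arc $\alpha$, let $p'$ be the endpoint active at time $t$ and $q'$ the other endpoint. Put

$$
B_1=\rho\Delta(p',\alpha)s_{p'}(g^t),\qquad B_2=\rho\Delta(q',\alpha)s_{q'}(g^{t+1}).
$$

Then $|B_1|,|B_2|\le\kappa$ and $g^{t+2}_\alpha=[[g^t_\alpha+B_1]+B_2]$. Define $y^0=g^{t_0}$ and $y^{j+1}_\alpha=[y^j_\alpha+B_1+B_2]$ on inner arcs, with $y^j=h$ elsewhere. We claim that

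$$
|y^j_\alpha-g^{t_0+2j}_\alpha|\le\kappa\qquad(0\le j\le J). \tag{10}
$$

This is a form of the standard stability of reflected paths, and it follows by induction. If $g^t_\alpha+B_1\in[0,1]$, both sequences apply the same 1-Lipschitz map. If $g^t_\alpha+B_1>1$, then

$$
y^{j+1}_\alpha-\kappa\le1-\kappa\le g^{t+2}_\alpha\le[g^t_\alpha+B_1+B_2]\le y^{j+1}_\alpha+\kappa .
$$

The case $g^t_\alpha+B_1<0$ is symmetric.

By (10), $g^t$ and $g^{t+1}$ differ from $y^j$ on each arc by at most $\kappa$ and $2\kappa$, respectively. Hence, for an inner arc $\alpha$ with tail $p$ and head $q$,

$$
y^{j+1}_\alpha=\big[y^j_\alpha+\rho\big(z_p(y^j)-z_q(y^j)+\omega^j_\alpha\big)\big],\qquad|\omega^j_\alpha|\le\omega:=3\rho D^2 . \tag{11}
$$

Lemma 3 below gives $\sigma_oz_o(y^J)>1/\lambda$. By (10), $|z_o(g^N)-z_o(y^J)|\le\rho D^2<1/\lambda$. This proves (8). ∎

**Lemma 3:** Let $X$ be a set of at most $e^K$ non-ground vertices. Let $y^0,\dots,y^J$ be assignments that satisfy (11) on inner arcs and equal $h$ elsewhere. Then $\sigma_pz_p(y^J)>1/\lambda$ for all $p\in X$.

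*Proof:* We use the logistic loss $\varphi(z)=\ln(1+e^{-\lambda z})$. It is positive, decreasing and convex, and $\varphi''$ is even. It has the following standard properties, the last of which underlies the analysis in [14]:

$$
\varphi(-z)=\varphi(z)+\lambda z,\qquad \varphi''\le\frac{\lambda^2}4,\qquad\varphi''\le\lambda^2\varphi,\qquad|\varphi'''|\le\lambda\varphi''. \tag{12}
$$

*The potential.* Call an inner arc *crossing* if it joins a high and a low vertex. For an assignment $y$ that equals $h$ off the inner arcs, put

$$
\Psi(y)=\sum_{p\in X}\varphi(\sigma_pz_p(y))+\lambda\sum_{\alpha\text{ crossing}}|y_\alpha-h_\alpha| .
$$

By Lemma 2(b), the sum of $z_p(h)-z_p(y)$ over the low vertices of $X$ equals $\sum_{\alpha\text{ crossing}}|y_\alpha-h_\alpha|$. The first identity in (12) therefore gives

$$
\Psi(y)=\sum_{p\in X}\varphi(z_p(y))+\text{constant}.
$$

Thus $\Psi$ is smooth and convex. From $\sigma_pz_p(h)\ge1/(2n)$ and $|z_p|\le D+1$ we also get

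$$
\Psi(h)\le e^Ke^{-\lambda/(2n)}=e^{-K},\qquad\Psi(y^0)\le4\lambda De^K. \tag{13}
$$

*One step.* Fix $j$ and write $y=y^j$, $z_p=z_p(y)$ and $r=y^{j+1}-y$. For an inner arc $\alpha=(p,q)$, put

$$
\zeta_\alpha=z_p-z_q,\qquad k_\alpha=\int_0^1\varphi''(z_q+x\zeta_\alpha)\,dx .
$$

Then $\partial\Psi/\partial y_\alpha=\varphi'(z_q)-\varphi'(z_p)=-k_\alpha\zeta_\alpha$.

By (12), $\ln\varphi''$ is $\lambda$-Lipschitz. Using $(1-e^{-x})/x\ge1/(1+x)$ for $x>0$, and $|\zeta_\alpha|\le2D$, we obtain

$$
\max\{\varphi''(z_p),\varphi''(z_q)\}\le(1+2\lambda D)k_\alpha\le3\lambda Dk_\alpha .
$$

Since $|r_\alpha|\le3\rho D$, each $z_p$ changes by at most $\omega=1/(20\lambda^2D)$ in this step. Over that range, $\varphi''$ is at most $2\varphi''(z_p)$. The square of the change in $z_p$ is at most $D\sum_{\alpha\ni p}r_\alpha^2$. So the second-order remainder in Taylor's formula for $\Psi$ is at most $6\lambda D^2\sum_\alpha k_\alpha r_\alpha^2$. As $6\lambda D^2\le1/(4\rho)$,

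$$
\Psi(y^{j+1})-\Psi(y)\le-\sum_\alpha k_\alpha\Big(\zeta_\alpha r_\alpha-\frac{r_\alpha^2}{4\rho}\Big). \tag{14}
$$

*Comparison with a step toward $h$.* Let $\tau=\rho/(4\lambda^2D)$ and $\bar r=\tau(h-y)$. We claim that

$$
\zeta_\alpha r_\alpha-\frac{r_\alpha^2}{4\rho}\ \ge\ \zeta_\alpha\bar r_\alpha-\frac{\bar r_\alpha^2}{\rho}-10\rho\omega^2\,\mathbf 1\{|\zeta_\alpha|\le2\omega\}. \tag{15}
$$

If $|\zeta_\alpha|>2\omega$, then (11) gives $y_\alpha+r_\alpha=[y_\alpha+\rho'\zeta_\alpha]$ for some $\rho'\in[\rho/2,2\rho]$. Hence $r_\alpha$ maximizes $\zeta_\alpha x-x^2/(2\rho')$ subject to $y_\alpha+x\in[0,1]$. Comparing with $x=\bar r_\alpha$ gives (15).

If $|\zeta_\alpha|\le2\omega$, then $|r_\alpha|\le3\rho\omega$, so the left side of (15) is at least $-9\rho\omega^2$. Also $\zeta_\alpha\bar r_\alpha-\bar r_\alpha^2/\rho\le\rho\zeta_\alpha^2/4\le\rho\omega^2$. So (15) holds in this case too.

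We now multiply each of the three terms on the right of (15) by $k_\alpha$ and sum over the inner arcs.

(i) By convexity, $\sum_\alpha k_\alpha\zeta_\alpha\bar r_\alpha=-\tau\langle\nabla\Psi(y),h-y\rangle\ge\tau(\Psi(y)-\Psi(h))$.

(ii) If $\alpha=(p,q)$ is not crossing, then $\sigma_p=\sigma_q$. Since $\varphi''$ is even and $\varphi$ is monotone, (12) gives $k_\alpha\le\lambda^2(\varphi(\sigma_pz_p)+\varphi(\sigma_qz_q))$. If $\alpha$ is crossing, then $k_\alpha(h_\alpha-y_\alpha)^2\le\frac{\lambda^2}4|h_\alpha-y_\alpha|$. Therefore

$$
\sum_\alpha\frac{k_\alpha\bar r_\alpha^2}\rho\le\frac{\tau^2}\rho\lambda^2D\,\Psi(y)=\frac\tau4\Psi(y).
$$

(iii) If $|\zeta_\alpha|\le2\omega$, then $k_\alpha\le2\varphi''(z_p)\le2\lambda^2\varphi(\sigma_pz_p)$. The error terms thus total at most $20\rho\omega^2\lambda^2D\,\Psi(y)=\frac\tau5\Psi(y)$.

Substituting these bounds in (14) gives

$$
\Psi(y^{j+1})\le(1-\tau/2)\Psi(y^j)+\tau\Psi(h).
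$$

We have $J\tau/2=2K$, and $e^K>4J$ by (7). With (13), this yields

$$
\Psi(y^J)\le e^{-2K}\Psi(y^0)+2\Psi(h)\le(4\lambda D+2)e^{-K}<\tfrac14<\varphi(1/\lambda).
$$

Every term in the definition of $\Psi$ is nonnegative, and $\varphi$ is decreasing. The lemma follows. ∎

## IV. RELATION TO POLYNOMIAL-TIME ALGORITHMS

The beliefs in (2) need not be monotone in $\theta$, and we have no polynomial bound on their number of steps. This section gives a variant with monotone integer messages. Each vertex accumulates its surpluses, and each arc compares the totals at its two ends. This is the backpressure, or local balancing, principle of [15], [16], applied to the price graph.

Each vertex $v$ gives its arcs distinct labels $j(v,a)\in\{0,\dots,D-1\}$. Start from $S^0_v(\theta)=0$ for $\theta\ge0$. At time $t$, vertex $v$ sends along $a$ the message

$$
\beta^t_{v\to a}(\theta)=\Big\lfloor\frac{S^t_v(\theta)+j(v,a)}D\Big\rfloor\quad(\theta\ge0),\qquad\beta^t_{v\to a}(\theta)=-\infty\quad(\theta<0).
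$$

For $a=(v,w)$, put $f^t_a(\theta)=\mathbf 1\{\beta^t_{v\to a}(\theta)>\beta^t_{w\to a}(\theta+\gamma_a)\}$. For $\theta\ge0$, update

$$
S^{t+1}_v(\theta)=S^t_v(\theta)+2d_v+\sum_{a\text{ into }v}f^t_a(\theta-\gamma_a)-\sum_{a\text{ out of }v}f^t_a(\theta). \tag{16}
$$

After $N$ iterations, set $\hat\pi^N_v=\inf\{\theta\ge0:S^N_v(\theta)>-N/(2n)\}$ and return (3).

**Theorem 2:** For every feasible instance of (1), this variant returns the optimal solution $x^*$ whenever

$$
N>32n^2D^2M\ln(2N+1).
$$

Thus $O(n^2D^2M\log M)$ iterations suffice. On $[0,\infty)$, each message at time $t$ is a nondecreasing integer step function with at most $2t$ jumps. A run of $N$ iterations uses a number of arithmetic operations and comparisons polynomial in $M$ and $N$.

*Proof:* Regard $f^t$ as an assignment on the price graph that ignores parity. Then (16) reads $S^{t+1}_p=S^t_p+s_p(f^t)$, so $|S^t_p|\le Dt$.

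*Message size.* An integer $S$ is the sum of the $D$ shares $\lfloor(S+j)/D\rfloor$, $0\le j<D$. Apart from adding $2d_v$, rule (16) replaces the two shares $(\beta,\beta')$ at the tail and head of each arc by

$$
\big(\beta-\mathbf 1\{\beta>\beta'\},\ \beta'+\mathbf 1\{\beta>\beta'\}\big).
$$

Both entries are nondecreasing in both arguments on $\mathbb Z\cup\{-\infty\}$. By induction, $S^t_v$ is a nondecreasing integer step function, and its jumps lie at signed sums of at most $t$ arc costs. Messages take values in $[-t,t]$ on $[0,\infty)$, so they have at most $2t$ jumps. An iteration only shifts and merges sorted lists of length $O(Dt)$, which gives the operation bound.

*Correctness.* Fix a non-ground vertex $o$, and let $X$ be the set of non-ground vertices within distance $N$ of it. Arcs between ground and non-ground vertices always carry $h$. Modify the process so that every arc with exactly one end in $X$ carries $h$. By induction on $t$, this does not change $S^t_p$ within distance $N-t$ of $o$. In particular, $S^N_o$ is unchanged.

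Let $Y$ consist of the vertices of $X$ in the same class as $o$, and put $\sigma=\sigma_o$. For $p\in Y$, let $Q^t_p=-S^t_p$ if $o$ is high, and $Q^t_p=S^t_p+t/n$ if $o$ is low. By Lemma 2(a),

$$
Q^{t+1}_p-Q^t_p\le\eta_p:=-\sigma\big(s_p(f^t)-s_p(h)\big),\qquad|\eta_p|\le D.
$$

We use the usual exponential potential. Let $\nu=1/(8nD^2)$. Put $W_p=e^{\nu Q^t_p}$ on $Y$ and $W_p=0$ elsewhere, and let $\Phi^t=\sum_pW_p$. Then

$$
\sum_{p\in Y}W_p\eta_p=\sum_{\alpha=(p,q)}\sigma(f^t_\alpha-h_\alpha)(W_p-W_q).
$$

There are three kinds of terms to consider.

- Exactly one end of $\alpha$ is in $Y$. Then either $f^t_\alpha=h_\alpha$, or $\alpha$ joins a high and a low vertex and the term is nonpositive by Lemma 2(b).
- Both ends are in $Y$ and $|S^t_p-S^t_q|\ge2D$. Then $f^t_\alpha=1$ if $S^t_p>S^t_q$, and $f^t_\alpha=0$ otherwise. Since $\sigma(W_p-W_q)$ has the sign of $S^t_q-S^t_p$, the term is nonpositive.
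- Both ends are in $Y$ and $|S^t_p-S^t_q|<2D$. Then the term is at most $|W_p-W_q|\le\nu D(W_p+W_q)$, because $|e^x-e^{x'}|\le\frac12|x-x'|(e^x+e^{x'})$.

Hence $\sum_pW_p\eta_p\le\nu D^2\Phi^t$. Since $e^x\le1+x+x^2$ for $|x|\le1$, it follows that $\Phi^{t+1}\le(1+2\nu^2D^2)\Phi^t$. By (6), $\Phi^0\le(2N+1)^M$. Therefore

$$
Q^N_o\le\frac{\ln\Phi^N}{\nu}\le8nD^2M\ln(2N+1)+\frac N{4n}<\frac N{2n}.
$$

So $S^N_o>-N/(2n)$ if $o$ is high, and $S^N_o<-N/(2n)$ if $o$ is low. Thus $\hat\pi^N=\pi^*$, and Lemma 1 completes the proof. ∎

Both theorems allow ties and return integral optima. They can therefore be combined with the proximity scaling of Hochbaum and Shanthikumar [17], whose argument we include for completeness.

**Corollary 1:** Let $u=\max_eu_e$. After routing the supplies along a spanning forest, every feasible instance of (1) is solved exactly by $O(\log(2mu))$ successive runs of either algorithm, on instances with capacities at most $2m$. The total number of iterations is $\mathrm{poly}(m)\log(2u)$, whatever the costs.

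*Proof:* The forest flow satisfies conservation and has $|x_e|\le\sum_v|d_v|\le2mu$, but it may violate the capacities. Extend each $c_e$ convexly to $[-2mu,2mu]$, with slope $-\Lambda$ below $0$ and slope $\Lambda$ above $u_e$, where

$$
\Lambda>\sum_e\max_j|c_e(j)-c_e(j-1)|.
$$

A flow that violates an original capacity becomes cheaper if one unit is pushed toward a feasible flow, along a cycle through a violated edge. So the extended problem has the same optima as (1), and the forest flow is feasible for it. We work with the extended problem and write $c(x)$ for the total cost.

Call a feasible $x$ *$q$-optimal* if it is cheapest among the feasible flows in $x+q\mathbb Z^E$. The forest flow is $q$-optimal for the least power of two $q>4mu$.

Suppose $x$ is $2q$-optimal. Among the cheapest feasible flows in $x+q\mathbb Z^E$, let $x'$ be nearest to $x$ in the $\ell_1$ norm. The circulation $(x'-x)/q$ is a sum of at most $m$ signed cycles that agree with it in sign, with positive integer multiplicities. If one such cycle $Z$ had multiplicity at least two, then $x+2qZ$ and $x'-2qZ$ would be feasible, and convexity would give

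$$
c(x+2qZ)+c(x'-2qZ)\le c(x)+c(x').
$$

Since $c(x+2qZ)\ge c(x)$, this contradicts the choice of $x'$. Hence $|x'_e-x_e|\le mq$ for all $e$.

A $q$-optimal flow can therefore be found by optimizing over the integer variables $(x'_e-x_e)/q$, restricted to $[-m,m]$. After a shift, this is a feasible instance of (1) with capacities at most $2m$. Halving $q$ until it reaches $1$ proves the corollary. ∎

## V. CONCLUSION

With a suitable fixed weight, BP on price-indexed messages solves every feasible minimum convex-cost integral network flow problem. The number of iterations is polynomial in the total capacity and independent of the costs. An accumulating variant also has messages of polynomial size, and successive runs make the dependence on the capacities logarithmic. Two questions remain open. The first is whether the messages of (2) can themselves be kept to polynomial size. The second is whether a single run can achieve logarithmic dependence on the capacities.
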